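# On adaptive multistep integration in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies optimal control computations in which a multistep integrator selects its own steps and orders. For real analytic dynamics with bounded trajectories we prove that the sum of the local error estimates, once it is small, bounds the true global error up to a constant which is the same for all step controls. The integrator must have bounded order, limit the growth of its steps, and restart with a short step at each jump of the control. No maximal step, stability condition or nondegeneracy of the estimate is assumed. In Hilbert spaces, for a contraction semigroup perturbed by a polynomial term, the constant does not depend on the linear part.

For a variable order Adams process with tolerance $\tau$, the error is $O(\tau)$ with a test per unit step. With a test per step and $p$ control intervals it is $O(p\,\tau\log(1/\tau))$, and the logarithm cannot be removed. For this process the computed optimal values converge, the gradients obtained with frozen steps converge wherever the trajectory has no polynomial arc, and a multidirectional descent method on a fixed partition is globally convergent.

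## 1 Introduction

The subject of this paper is the numerical solution of the problem

$$\min\ J(u)=\varphi(x(T)),\qquad \dot x=f(t,x,u),\quad x(0)=x_0\in\mathbb R^n,\quad u(t)\in U=[-M,M]^r, \tag{1}$$

where $u$ is a *step control*, constant on each of the $p$ intervals of a partition of $[0,T]$. Except in section 3.3 we assume:

**(H)** The trajectories of all step controls exist on $[0,T]$ and satisfy $|x(t)|\le R$. With $B=\{|x|\le R+1\}$, the function $f$ is real analytic near $Q=[0,T]\times B\times U$, and $\nabla\varphi$ is Lipschitz on $B$.

Our motivation is the last part of [6], where Gómez and Gómez consider descent methods for (1) with $J$ evaluated by a variable step, variable order multistep scheme. Each control produces a different mesh, and the gradient is usually calculated as if that mesh were fixed. They observe that the global convergence theorems do not apply in this situation.

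There is a more basic difficulty. A local error estimate can vanish by accident on a long step, so a small tolerance does not obviously give a small error. Such accidents are rare for one equation, but an optimization algorithm examines a whole family of equations and may profit from them. What is needed is an error bound valid for *every* control.

Our main example is the following *Adams process with tolerance* $\tau$, denoted $(I\tau)$, which uses the formulas of [15]. Fix an integer $K\ge1$ and numbers $\gamma\ge1$, $\vartheta\in(0,1)$, $c_0>0$. Choose one of two tests:

$$\text{per unit step: } \operatorname{tol}(h)=\tau h,\ \ \beta=\tau;\qquad\qquad \text{per step: } \operatorname{tol}(h)=\tau,\ \ \beta=\sqrt\tau .$$

The process restarts on each interval $[a,b]$ of the partition, from the value $y_0$ already reached. We write $t_0=a$, $h_j=t_j-t_{j-1}$ and $f_j=f(t_j,y_j,u)$.

1. Set $j=1$, $k_0=1$ and $h=\min\{c_0\beta,\,b-a\}$.

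2. Choose an order $k$ with $1\le k\le\min\{j,K\}$ and $|k-k_{j-1}|\le1$. Let $\pi$ be the polynomial of degree at most $k$ with $\pi(t_{j-1})=y_{j-1}$ and $\pi'(t_i)=f_i$ for $j-k\le i\le j-1$. Define $\pi_+$ in the same way with the order $\max\{k,k_{j-1}\}$. For $t=t_{j-1}+h$ calculate
$$\rho=f(t,\pi(t),u)-\pi'(t),\qquad e=h|\rho|+h|\pi_+'(t)-\pi'(t)|. \tag{2}$$

3. If $e\le\operatorname{tol}(h)$, go to step 4. Otherwise, if $k<k_{j-1}$, repeat step 2 with $k=k_{j-1}$. If $k\ge k_{j-1}$, replace $h$ by $\vartheta h$ and return to step 2.

4. Take $t_j=t$, $k_j=k$, $e_j=e$ and
$$y_j=\pi(t_j)+\rho\int_{t_{j-1}}^{t_j}\prod_{i=1}^{k}\frac{s-t_{j-i}}{t_j-t_{j-i}}\,ds. \tag{3}$$
Stop if $t_j=b$. Otherwise choose $h'\in[\vartheta h_j,\gamma h_j]$, with $h'\ge h_j$ if $e_j\le\vartheta\operatorname{tol}(h_j)$. Set $h=\min\{h',b-t_j\}$, increase $j$ by one and return to step 2.

The first term of $e$ is comparable to the difference between corrector and predictor. The second appears only when the order is lowered. The free choices can be made by any rule.

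The classical convergence theorems for variable step multistep methods let the largest step tend to zero (see [4], [7]). The same kind of hypothesis is used for their discrete adjoints [1], and optimization with consistent approximations relies on a discretization which is known to converge [13]. The relation between the estimate and the defect of Adams codes was studied asymptotically in [9].

Convergence with respect to the tolerance alone has been studied mainly for Runge-Kutta pairs. Stuart [16] obtains it with probability one on the initial data when $n>1$, or deterministically after modifying the algorithm. The obstacle is the vanishing of the leading term of the estimate (see also [2], [10]). Differentiation of adaptive codes is discussed in [5], and false minima caused by integration errors in [8]. We know of no earlier bound in terms of the tolerance, for a standard multistep error test without a maximal step, which covers all analytic equations and all data in a compact set.

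In section 2 we prove such a bound for a general class of multistep methods. The reason it holds is that consecutive steps test almost the *same* polynomial against the differential equation, and an analytic equation permits only a bounded number of accidental agreements in a row. Section 3 treats the rates for $(I\tau)$, its gradients, and Hilbert spaces. Section 4 gives the consequences for (1).

## 2 Basic Convergence Theory

### 2.1 Runs of a multistep method

Following Nordsieck [11], we regard a multistep method as a rule which carries a polynomial from node to node. For a vector polynomial put

$$\|P\|_{t,h}=\sum_{i\ge0}h^i|P^{(i)}(t)|. \tag{4}$$

**Definition 1** *Let $u$ be constant on $[a,b]$. A run on $[a,b]$ from $y_0$ consists of nodes $a=t_0<\dots<t_N=b$, with $h_j\le\gamma h_{j-1}$ for $j\ge2$, and polynomials $P_0,\dots,P_N$ of degree at most $K$, where $P_0(t)=y_0+(t-a)f(a,y_0,u)$. Its values are $y_j=P_j(t_j)$ and its estimates are*

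$$\varepsilon_0=h_1^2,\qquad \varepsilon_j=\|P_j-P_{j-1}\|_{t_j,h_j}+h_j|P_j'(t_j)-f(t_j,y_j,u)|. \tag{5}$$

*A run for a step control is a succession of runs on the intervals of its partition. The first starts from $x_0$, and each later one from the last value of its predecessor. The sum of all their estimates is denoted by $\sigma$.*

Thus $\varepsilon_j$ measures the correction of the stored polynomial and the residual of the corrector equation. Nothing is assumed about how the polynomials are produced.

If a polynomial $q$ of degree at most $l\le K$ has $l$ distinct roots $s_i$ at distance at least $h$ from $t$, then $q(s)=q(t)\prod(s-s_i)/(t-s_i)$. Hence

$$\|q\|_{t,h}\le C|q(t)|. \tag{6}$$

For example, in the backward differentiation formula (BDF) of order $k$, the polynomial $P_j$ interpolates $y_{j-k},\dots,y_j$ and satisfies the equation at $t_j$. By (6), $\varepsilon_j$ is then comparable to the usual quantity $|y_j-P_{j-1}(t_j)|$. The Adams case is checked in Lemma 6.

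The letters $C,c$ denote positive constants depending only on $f,Q,\varphi,K,\gamma,\vartheta,c_0$. They never depend on the control, its partition, the run or $\tau$.

### 2.2 A differential inequality

An *arc* is a solution with a constant control which remains in $B$ on a subinterval of $[0,T]$. Let $\mathcal D=\partial_t+f\cdot\nabla_x$ and $F_i=\mathcal D^ix$. Every arc $\xi$ satisfies $\xi^{(i)}(t)=F_i(t,\xi(t),u)$.

Analyticity is used only in the next Lemma. The argument is a known one for counting zeros along trajectories (see [12]).

**Lemma 1** *Let $\psi$ be a vector function analytic near $Q$. There exist $l\ge1$ and $\Lambda\ge1$ such that*

$$|\mathcal D^l\psi|\le\Lambda\sum_{i=0}^{l-1}|\mathcal D^i\psi|\quad\text{on }Q. \tag{7}$$

*If $\psi$ is scalar, the number of its changes of sign along an arc is bounded independently of the arc.*

**Proof** The ring of germs of real analytic functions at a point is Noetherian [14]. Hence, at each point of $Q$, the ideals generated by the components of $\psi,\dots,\mathcal D^{l-1}\psi$ stop growing with $l$. On a neighbourhood of the point we obtain an identity $\mathcal D^l\psi=\sum_{i<l}a_i\mathcal D^i\psi$ with analytic matrices $a_i$. Applying $\mathcal D$ gives such an identity on the same neighbourhood for every larger $l$. Cover $Q$ by finitely many smaller, relatively compact neighbourhoods and take the largest $l$. This proves (7).

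Let $z(t)$ be a scalar $\psi$ evaluated along an arc. Suppose $z$ has $l$ zeros in an interval of length $d\le1/(2l\Lambda)$. By Rolle's theorem, $\sup|z^{(i)}|\le d^{\,l-i}\sup|z^{(l)}|$ on that interval for $i<l$. Then (7) forces $z$ to vanish there. So on each such interval $z$ is identically zero or has fewer than $l$ zeros. □

Applying Lemma 1 to $F_{K+1}$, we fix an integer $m\ge K+1$ such that

$$|F_{m+1}|\le\Lambda\,\eta\quad\text{on }Q,\qquad\text{where }\ \eta=\sum_{i=K+1}^m|F_i|. \tag{8}$$

Both sides are allowed to vanish. This inequality plays the part of the cone conditions imposed as hypotheses in [3]; here it is supplied by the equation.

For a function which is not a polynomial, we define $\|v\|_{t,h}$ by (4) with the sum restricted to $i\le m$.

**Lemma 2** *Let $v=P$ or $v=P-\xi$, where $P$ has degree at most $K$ and $\xi$ is an arc. For $0<h\le T$,*

$$h^{m+1}|v^{(m+1)}(t)|\le Ch\|v\|_{t,h},\qquad \|v\|_{s,h}\le e^{C|s-t|/h}\|v\|_{t,h}. \tag{9}$$

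*If moreover $v(t)=0$, $0<h'\le\gamma h$ and $t+h'$ lies in the interval considered, then*

$$\|v\|_{t+h',h'}\le C\,\frac{h'}{h}\,\|v\|_{t,h}. \tag{10}$$

**Proof** Derivatives of $P$ of order greater than $K$ vanish, so (8) gives $|v^{(m+1)}|\le\Lambda\sum_{i=K+1}^m|v^{(i)}|$, whatever the coefficients of $P$. This implies the first inequality. Consequently $|\frac d{dt}\|v\|_{t,h}|\le(C/h)\|v\|_{t,h}$ almost everywhere, which gives the second. If $v(t)=0$, then $\|v\|_{t,h'}\le\gamma^{m-1}(h'/h)\|v\|_{t,h}$, and (10) follows from (9). □

### 2.3 Global error Theorem

Consider a run for a step control with exact trajectory $x$. Let $L$ be a Lipschitz constant of $f$ in $x$ on $Q$. Put $G_j=|y_j-x(t_j)|$, and call the node $j$ *good* if $G_j\le e^{-LT}/2$.

For a good node, the solution $\xi_j$ with $\xi_j(t_j)=y_j$ stays within $1/2$ of $x$ on the whole current interval $[a,b]$. In particular it is an arc. With $h_0=h_1$, define

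$$E_j=\|P_j-\xi_j\|_{t_j,h_j},\qquad \delta_j=|y_j-\xi_{j-1}(t_j)|,\qquad \omega_j=h_j/h_{j-1}.$$

The number $\delta_j$ is the true local error. If the node $0$ is good, $P_0-\xi_0$ has a double zero at $a$, so $E_0\le C\varepsilon_0$.

**Lemma 3** *If the node $j-1$ is good, then $\delta_j\le\varepsilon_j+C\omega_jE_{j-1}$. If the node $j$ is also good, then $E_j\le C(\omega_jE_{j-1}+\varepsilon_j)$.*

**Proof** The function $P_{j-1}-\xi_{j-1}$ vanishes at $t_{j-1}$. By (10) and (5),

$$\|P_j-\xi_{j-1}\|_{t_j,h_j}\le\varepsilon_j+C\omega_jE_{j-1}.$$

The left side is at least $\delta_j$. Since the $F_i$ are Lipschitz on $Q$, we also have $\|\xi_j-\xi_{j-1}\|_{t_j,h_j}\le C\delta_j$. Adding these inequalities gives the second assertion. □

Lemma 3 alone would allow exponential growth with the number of steps. The next Lemma shows that $m$ short and comparable steps remove all dependence on the past.

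**Lemma 4** *For each $\theta\in(0,1)$ there exist $C_\theta,h_\theta>0$ with the following property. If $j\ge m$, the nodes up to $j$ are good, $h_j\le h_\theta$, and $\omega_i\ge\theta$ for $j-m<i\le j$, then*

$$E_j\le C_\theta(\varepsilon_{j-m+1}+\dots+\varepsilon_j).$$

**Proof** In this proof the constants may depend on $\theta$. Write $h=h_j$, $v=P_j-\xi_j$, and let $S$ be the sum on the right. For $j-m<i\le j$ the steps $h_i$ are comparable to $h$. Hence the $m$ numbers $s_i=(t_i-t_j)/h$ are bounded and uniformly separated. By (5) and (9),

$$\|P_j-P_i\|_{t_i,h}\le CS,\qquad \|v\|_{t,h}\le CE_j\quad(t_{j-m+1}\le t\le t_j).$$

In particular $|y_i-\xi_j(t_i)|\le C(S+E_j)$. From the decomposition

$$v'(t_i)=(P_j-P_i)'(t_i)+\big[P_i'(t_i)-f(t_i,y_i,u)\big]+\big[f(t_i,y_i,u)-f(t_i,\xi_j(t_i),u)\big]$$

we obtain

$$h|v'(t_i)|\le CS+ChE_j. \tag{11}$$

Now consider the polynomial

$$q(s)=\sum_{l=1}^m h^lv^{(l)}(t_j)\frac{s^{l-1}}{(l-1)!}.$$

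Taylor's formula and (9) give $|q(s_i)-hv'(t_i)|\le ChE_j$. Since $q$ has degree at most $m-1$, Lagrange interpolation bounds its coefficients by $C\max_i|q(s_i)|$. Using $v(t_j)=0$ and (11), we get $E_j\le CS+ChE_j$. The last term is absorbed when $h\le h_\theta=1/(2C)$. □

It remains to deal with long steps and abrupt reductions of the step.

**Lemma 5** *Let $E_j,\varepsilon_j\ge0$ be numbers attached to a mesh of length at most $T$ with $\omega_j\le\gamma$. Let $C_1\ge1$, $\Gamma=(C_1\gamma)^m$ and $\theta=1/(2\Gamma)$. Suppose that:*

*i) $E_0\le C_1\varepsilon_0$ and $E_j\le C_1(\omega_jE_{j-1}+\varepsilon_{j-1}+\varepsilon_j)$;*

*ii) $E_j\le C_2(\varepsilon_{j-m+1}+\dots+\varepsilon_j)$ whenever $j\ge m$, $h_j\le h_*$ and $\omega_i\ge\theta$ for $j-m<i\le j$.*

*Then, with $C$ depending only on $C_1,C_2,\gamma,m$ and $T/h_*$,*

$$E_j\le C\sum_{i=0}^j2^{-(j-i)/m}\varepsilon_i. \tag{12}$$

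**Proof** Let $S_j$ be the sum of the $\varepsilon_i$ with $\max\{0,j-m\}\le i\le j$. Iterating i) gives $E_j\le CS_j$ for $j<m$, and for $j\ge m$

$$E_j\le\kappa_jE_{j-m}+CS_j,\qquad \kappa_j=C_1^m\omega_{j-m+1}\cdots\omega_j\le\Gamma.$$

If one of these ratios is less than $\theta$, then $\kappa_j\le1/2$. If none is, and $h_j\le h_*$, then ii) allows us to replace $\kappa_j$ by zero. So a coefficient larger than $1/2$ is needed only when $h_j>h_*$, which happens for at most $T/h_*$ indices.

A product of $l$ coefficients with distinct indices is therefore at most $(2\Gamma)^{T/h_*}2^{-l}$. Using the recurrence at $j,j-m,j-2m,\dots$ we find $E_j\le C\sum_l2^{-l}S_{j-lm}$, which implies (12). □

**Theorem 1** *Assume (H). There exist $\sigma_0>0$ and $C$ such that, for every step control on any partition, every run with $\sigma\le\sigma_0$ satisfies*

$$|y_j-x(t_j)|\le C\sigma \tag{13}$$

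*at all its nodes. Moreover all nodes are good, and (12) holds on each interval of the partition.*

**Proof** We go through the nodes of all the intervals in order. The initial node is good, and a restart does not change the value.

Suppose that all nodes preceding a given one are good. By Lemmas 3 and 4, Lemma 5 applies to the earlier intervals and to the completed part of the current one. Summing (12), the total of the preceding $E_i$ is at most $C\sigma$. By the first assertion of Lemma 3, the total of the $\delta_i$, including the present one, is also at most $C\sigma$. Finally,

$$G_j\le e^{Lh_j}G_{j-1}+\delta_j. \tag{14}$$

Hence $G_j\le C\sigma$, with a constant independent of the node. The node is therefore good if $C\sigma_0\le e^{-LT}/2$. □

No stability property of the method was used. An unstable method may be unable to keep $\sigma$ small, but if it does, its answer is accurate.

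The term $\varepsilon_0$, the limit on the growth of the steps and analyticity cannot simply be omitted.

EXAMPLE 1: For $\dot x=g(t)$, $x(0)=0$, $T=1$, use the trapezoidal rule with $P_j(t)=y_j+(t-t_j)g(t_j)$. Then $\varepsilon_j=\frac32h_j|g(t_j)-g(t_{j-1})|$ for $j\ge1$.

a) Take $g=2ut+12t(1-t)$ with constant $u\in[-1,1]$, and $\varphi(x)=x$. Then $J(u)=u+2$ has minimum $1$. At $u=0$, a single step of length $1$ has estimate $0$ and result $0$. If this first step is tried regardless of the tolerance, as the model in [6] permits, the computed optimal value is at most $0$ for every tolerance.

b) For the same $g$ and $u=0$, the steps $d,\,1-2d,\,d$ give $\sigma\le37d^2$ and a result at most $12d$, instead of $2$. Only the limit on growth has been violated.

c) Let $g\ge0$ be a nonzero $C^\infty$ function supported in $(1/2,1)$. The nodes $0,2^{-l},2^{1-l},\dots,1/2,1$ give a run with $\gamma=2$, $\sigma=4^{-l}$ and result $0$.

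There is also no analogue of Theorem 1 for arbitrary Runge-Kutta pairs. The estimate of Fehlberg's pair 7(8) vanishes identically on every equation $\dot x=g(t)$ (see [7], section II.5).

## 3 Extensions

### 3.1 Variable order Adams process

A trial step of $(I\tau)$ may evaluate $f$ far from all trajectories. Whenever we use this process, we suppose that $f$ has been smoothly cut off in $x$ outside a ball larger than $B$. This changes no trajectory, and makes $f$ and its derivatives bounded.

To an accepted step with predictor $\pi$ we associate

$$P_j=\pi+y_j-\pi(t_j).$$

This polynomial has degree at most $k_j$ and satisfies $P_j(t_j)=y_j$. We put $e_0=0$.

**Lemma 6** *Every trial satisfies $e\le Ch^2$ and*

$$\|\pi_+-P_{j-1}\|_{t_{j-1},h_{j-1}}\le Ce_{j-1}. \tag{15}$$

*Every accepted step satisfies*

$$|y_j-y_{j-1}-h_jf_{j-1}|\le Ch_j^2,\qquad \varepsilon_j\le C(e_{j-1}+e_j). \tag{16}$$

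**Proof** Write $h_j=h$ for the trial step, and $\pi'(s)=\sum_i\lambda_i(s)f_i$ in Lagrange form. Let $s\in[t_{j-1},t_{j-1}+h]$. For two distinct interpolation nodes, the growth limit gives $|s-t_l|\le Ch_{l+1}$ and $|t_i-t_l|\ge h_{l+1}/\gamma$. So every factor $(s-t_l)/(t_i-t_l)$ of $\lambda_i$ is bounded. Keeping the factor $l=j-1$ apart, we obtain

$$|\lambda_i(s)|\le C,\qquad |\lambda_i(s)|\,(t_{j-1}-t_i)\le Ch. \tag{17}$$

The integrand in (3) lies in $[0,1]$. Since $f$ is bounded, it follows that $|y_i-y_{i-1}|\le Ch_i$ at all accepted steps. Hence $|f_i-f_{j-1}|\le C(t_{j-1}-t_i)$. As $\sum\lambda_i=1$, (17) gives $|\pi'(s)-f_{j-1}|\le Ch$, and the same holds for $\pi_+$. This proves $e\le Ch^2$ and the first part of (16).

By (3), $|y_j-\pi(t_j)|\le e_j$. Therefore

$$h_j|P_j'(t_j)-f_j|\le Ce_j. \tag{18}$$

For $j=1$ we have $\pi_+=P_0$. For $j\ge2$, let $k_+\in\{k_{j-1},k_{j-1}+1\}$ be the order of $\pi_+$. The polynomial $\pi_+-P_{j-1}$ vanishes at $t_{j-1}$. Its derivative has degree at most $k_+-1$ and vanishes at $t_{j-k_+},\dots,t_{j-2}$. Thus (6), together with (18) at the index $j-1$, gives (15).

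If the order was lowered, $\pi_+-\pi$ vanishes at $t_{j-1}$, and its derivative has degree at most $k$ and the roots $t_{j-k},\dots,t_{j-1}$. By (6) and (2), $\|\pi_+-\pi\|_{t_j,h_j}\le Ce_j$. Otherwise $\pi_+=\pi$. Combining this with (15), (10), (18) and $|P_j-\pi|\le e_j$, we get the second part of (16). □

**Theorem 2** *Assume (H), with $f$ cut off as above. The process $(I\tau)$ terminates. There exists $\tau_0>0$ such that, for $\tau\le\tau_0$, every step control with $p$ intervals and all permitted choices of steps and orders, we have $\sigma\le C\beta$ and*

$$\max_j|y_j-x(t_j)|\le\begin{cases}C\tau&\text{with the test per unit step,}\\[2pt] C\min\{\sqrt\tau,\ p\,\tau\log(1/\tau)\}&\text{with the test per step.}\end{cases} \tag{19}$$

**Proof** Since $e\le Ch^2$, a trial with $h\le c\beta$ satisfies $e\le\vartheta\operatorname{tol}(h)$. It is accepted, and the next proposed step $h'$ is not shorter. So the steps other than the last one of each interval are bounded below, and the process terminates.

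With either test $e_j\le C\beta h_j$. For the test per step this follows from $e_j\le\min\{\tau,Ch_j^2\}$. Also $\varepsilon_0\le c_0\beta h_1$ on each interval. Thus (16) gives $\sigma\le C\beta$, and Theorem 1 gives the bounds $C\tau$ and $C\sqrt\tau$.

It remains to prove the logarithmic bound for the test per step. Now every $\varepsilon_j$ is at most $C\tau$. By (12) and Lemma 3,

$$E_j+\delta_j\le C\tau. \tag{20}$$

*a) Neighbouring steps are comparable.* Consider a trial with $j\ge2$ and $k\ge k_{j-1}$, so that $\pi=\pi_+$. The function $v=\pi-\xi_{j-1}$ vanishes at $t_{j-1}$, and $\|v\|_{t_{j-1},h_{j-1}}\le C\tau$ by (15) and (20). By (10),

$$e=h\,|f(t,\pi(t),u)-f(t,\xi_{j-1}(t),u)-v'(t)|\le C\|v\|_{t,h}\le C\tau\,h/h_{j-1}.$$

The trial is therefore accepted if $h\le ch_{j-1}$. Step 3 reduces $h$ only after a trial of this kind. It follows that $\omega_j\ge c$, except possibly at the last step of an interval.

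*b) The local error.* Suppose $j$ is not such a last step. Write $h=h_j$, $k=k_j$ and $W_j=[t_{j-k},t_j]$. By (3), $y_j-y_{j-1}$ is the integral over $[t_{j-1},t_j]$ of the polynomial of degree at most $k$ which interpolates

$$f_{j-k},\ \dots,\ f_{j-1},\ f(t_j,\pi(t_j),u).$$

By (20), $|y_i-\xi_j(t_i)|\le C\tau$ at the nodes of $W_j$. Also $|y_j-\pi(t_j)|\le\tau$. So these data differ from the values of $\xi_j'$ by at most $C\tau$.

By a), the interpolation operator on $W_j$ is uniformly bounded. Comparing $\xi_j'$ with its Taylor polynomial of degree $k$, we obtain

$$\delta_j\le C|\xi_j(t_{j-1})-y_{j-1}|\le Ch\tau+Ch^{k+1}\int_{W_j}|\xi_j^{(k+2)}|\,dt.$$

On the other hand, $P_j$ has degree at most $k$, so (9) and (20) give

$$h^{k+1}\sup_{W_j}|\xi_j^{(k+1)}|\le C\tau.$$

In both inequalities we pass from $\xi_j$ to $x$ by means of $|\xi_j^{(i)}-x^{(i)}|\le CG_j$ for $i\le m+1$. The result is

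$$\delta_j\le Ch(\tau+G_j)+C(\tau+hG_j)V_j,\qquad V_j=\sum_w\frac{\int_{W_j}|w'|\,dt}{\tau+\sup_{W_j}|w|}, \tag{21}$$

where $w$ runs over the $n$ components of $x^{(k+1)}$.

*c) Summation.* Apply Lemma 1 to the components of $F_{k+2}$. Each interval $[a,b]$ splits into a bounded number of intervals on which $w$ is monotone. Consequently

$$V_j\le C,\qquad \int_a^b\frac{|w'|}{\tau+|w|}\,dt\le C\log(1/\tau).$$

There are $K$ possible orders, and each point belongs to at most $K+1$ of the $W_j$. Hence $\sum_jV_j\le C\log(1/\tau)$ on each interval of the partition.

By (14) and (20), $G_j\le C(G_{j-1}+\tau)$. Substituting this in (21) and using (14) again,

$$G_j\le(1+Ch_j)G_{j-1}+C\tau(h_j+V_j).$$

At each of the $p$ last steps we use instead $G_j\le(1+Ch_j)G_{j-1}+C\tau$. The discrete Gronwall inequality gives $G_j\le Cp\,\tau\log(1/\tau)$. □

The logarithm cannot be removed.

EXAMPLE 2: Take $\dot x=t^2$ on $[0,1]$, the test per step, $K=1$, $\gamma=2$, $\vartheta=1/2$, and always $h'=2h_j$. A trial from $t$ has $e=h^2(2t+h)$, so every accepted step is at most $\tau^{1/3}$. The steps double until the first rejection. For small $\tau$, this occurs at an index $j_0$ with $t_{j_0}\le3\tau^{1/3}$.

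For $j_0\le j<N$ we have $8h_j^2t_j>\tau$. Indeed, either the trial $2h_j$ was rejected, which is this inequality, or $h_j=2h_{j-1}$ and it is inherited. The errors of the trapezoidal rule all have the same sign here, and $t_j\le3t_{j-1}$ for $j\ge2$. Therefore

$$y_N-x(1)=\frac16\sum_jh_j^3\ \ge\ \frac\tau{48}\sum_{j_0<j<N}\frac{h_j}{t_j}\ \ge\ \frac{\tau}{144}\log\frac{t_{N-1}}{t_{j_0}}\ \ge\ c\,\tau\log(1/\tau).$$

### 3.2 Gradients with frozen steps

For a given partition we identify a step control with its vector of coefficients in the box $U^p$. We fix any rule for the free choices in $(I\tau)$.

**Definition 2** *The computed objective $J_\tau(u)$ is $\varphi$ evaluated at the final value of $(I\tau)$. The frozen gradient $g_\tau(u)$ is the gradient of that quantity with respect to the coefficients of $u$, when all accepted nodes and orders are held fixed. We also put*

$$\eta_*(u)=\min\ \eta(t,x(t),u(t)),$$

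*where $\eta$ is given by (8) and the minimum is taken over the closed intervals of the partition.*

For a fixed partition, $\eta_*$ is continuous. By (8) and Gronwall's inequality, if $\eta$ vanishes at one point of an arc it vanishes on the whole arc. Thus $\eta_*(u)=0$ exactly when the entire state vector is a polynomial of degree at most $K$ on some interval of the partition.

**Theorem 3** *Under the assumptions of Theorem 2, if $\tau\le\tau_0$ and $\eta_*(u)>0$, then*

$$\max_jh_j+|g_\tau(u)-\nabla J(u)|_1\le C\left(\frac{\beta}{\eta_*(u)}\right)^{1/m}, \tag{22}$$

*where $|\cdot|_1$ is the sum of the absolute values of the components.*

**Proof** The terms of $E_j$ of order greater than $K$ do not involve $P_j$. Hence $h_j^m\eta(t_j,y_j,u)\le CE_j$. Since $\eta$ is Lipschitz, Theorems 1 and 2 give

$$h_j^m\,\eta_*(u)\le C(E_j+G_j)\le C\beta,$$

which is the bound on the steps.

Let $v$ be a step function on the same partition, with coefficients in $[-1,1]$. Differentiate the predictor and (3) in the direction $v$, with nodes and orders fixed. This gives the same Adams formulas for the extended system

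$$\dot x=f(t,x,u),\qquad \dot z=f_x(t,x,u)z+f_u(t,x,u)v,\qquad z(0)=0.$$

Let $z_j$ be the computed values of $z$. By the first bound in (17), $1+\max_{i\le j}|z_i|$ grows at most by a factor $1+Ch_j$ in each step. So the computed and predicted values of $z$ are bounded.

On this region the extended right side is bounded and Lipschitz, and the proof of the first part of (16) applies to it. Each step is therefore an Euler step with an error $O(h_j^2)$. By the discrete Gronwall inequality, the final error in $(x,z)$ is at most $C\sum h_j^2\le CT\max h_j$.

The exact directional derivative is $\nabla\varphi(x(T))z(T)$, and $g_\tau(u)v$ is the same expression at the computed values. Taking the maximum over $v$ gives (22). □

The error test has been applied only to the state. Some condition on polynomial arcs is then necessary.

EXAMPLE 3: Take $T=1$, $p=1$, $U=[-1,1]$, $x(0)=0$ and

$$\dot x_1=1+u,\qquad \dot x_2=x_1,\qquad \dot x_3=x_2,\qquad \varphi(x)=53x_1-324x_3.$$

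Then $J(u)=-(1+u)$. Use the rule of Example 2 at $u=-1$. The state is at rest, every $e_j$ vanishes, and the steps double until the last one. One of them is therefore at least $1/3$.

The computed sensitivities of $x_1$ and $x_2$ are exact, while that of $x_3$ loses $h_j^3/6$ in each step. Hence, for every tolerance,

$$g_\tau(-1)=-1+54\sum_jh_j^3\ge1,\qquad\text{although}\quad J'(-1)=-1.$$

The maximizer of $J$ satisfies the computed first order condition for a minimum.

### 3.3 Hilbert spaces

The constant in Theorem 1 depends on the size of $f$, and may be very large for stiff equations. For polynomial nonlinearities the dependence on the linear part can be removed.

Let $H$ be a real Hilbert space and

$$f(t,x,u)=Ax+g(t,x,u), \tag{23}$$

where $A$ generates a strongly continuous semigroup of contractions and $x_0\in D(A)$. Suppose that:

- for each $u\in U$, $g$ is a continuous polynomial in $(t,x)$ of degree at most $\nu$, where $\nu\ge1$;
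- the mild solutions for step controls exist on $[0,T]$ and satisfy $|x(t)|\le R$;
- $g$ is $L$-Lipschitz in $x$ on $B=\{|x|\le R+1\}$, uniformly in $t$ and $u$.

Runs are defined as before, with coefficients in $D(A)$, except for the start. Now $P_0$ may be any such polynomial of degree at most $K$ with $P_0(a)=y_0$. In terms of the *defects*

$$r_j(t)=P_j'(t)-f(t,P_j(t),u),$$

the starting estimate is $\varepsilon_0=h_1\|r_0\|_{a,h_1}$.

**Theorem 4** *Under these assumptions, every run with $\sigma\le\sigma_0$ satisfies (13), where $C$ and $\sigma_0>0$ depend only on $K,\nu,\gamma$ and $LT$.*

**Proof** Put $m=K\nu+1$. Every defect is a polynomial of degree less than $m$. For such polynomials, (4) is equivalent to the supremum norm on $[t-h,t]$ or on $[t,t+h]$, with constants depending only on $m$.

Let $S_h=(I-hA)^{-1}$, so that $\|S_h\|\le1$ and $\|hAS_h\|\le2$. The identity $h'S_{h'}=hS_h+(h'-h)S_{h'}S_h$ gives

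$$h'|S_{h'}z|\le(1+\gamma)\,h|S_hz|\qquad(h'\le\gamma h). \tag{24}$$

Define

$$E_j=h_j\|S_{h_j}r_j\|_{t_j,h_j},\qquad D_j=h_j\|S_{h_j}r_{j-1}\|_{t_{j-1},h_j}.$$

Then $E_0\le\varepsilon_0$. The term of order zero in $E_{j-1}$ is at most $\varepsilon_{j-1}$. Each other term gains a factor $\omega_j$ when the scale is changed. With (24) this yields

$$D_j\le C(\varepsilon_{j-1}+\omega_jE_{j-1}). \tag{25}$$

We verify the hypotheses of Lemma 5, with $h_*=T$, by induction over the nodes as in Theorem 1. Suppose they hold before the node $j$ and that the preceding nodes are good. Then $D_j\le C\sigma$.

Write $h=h_j$ and $q=S_hr_{j-1}$, so that $r_{j-1}=q-hAq$. For $t\in[t_{j-1},t_j]$, integration by parts gives

$$\int_{t_{j-1}}^te^{(t-s)A}r_{j-1}(s)\,ds=\int_{t_{j-1}}^te^{(t-s)A}\big(q(s)-hq'(s)\big)ds+hq(t)-he^{(t-t_{j-1})A}q(t_{j-1}).$$

The norm of the right side is at most $CD_j$. Let $\xi_{j-1}$ be the forward mild solution from $y_{j-1}$; it stays within $1/2$ of $x$. Variation of constants and Gronwall's inequality give $|P_{j-1}-\xi_{j-1}|\le CD_j$ as long as $P_{j-1}$ remains in $B$. For small $\sigma_0$, both $P_{j-1}$ and $P_j$ therefore remain in $B$ during the whole step, and

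$$\delta_j\le CD_j+\varepsilon_j. \tag{26}$$

By (25), (26), (12) and (14), we have $G_j\le C\sigma$. So the node $j$ is good.

For $i\le j$ put $\Delta=P_j-P_i$. At any time when both polynomials take values in $B$,

$$h|S_h(r_j-r_i)|\le h|\Delta'|+(2+LT)|\Delta|. \tag{27}$$

With $i=j-1$, on $[t_{j-1},t_j]$, this gives $E_j\le C(D_j+\varepsilon_j)$. Together with (25) it proves i), and it fixes $\theta$.

Under the conditions of ii), for $j-m<i\le j$ we have

$$\|\Delta\|_{t_i,h}\le C(\varepsilon_{j-m+1}+\dots+\varepsilon_j).$$

In particular $P_j(t_i)\in B$ if $\sigma_0$ is small. Since $h|r_i(t_i)|\le C\varepsilon_i$, (27) bounds $h|S_hr_j(t_i)|$ by a multiple of the same sum. These are the values of a polynomial of degree less than $m$ at $m$ nodes which, on the scale $h$, are bounded and uniformly separated. Lagrange interpolation gives ii), and the induction is complete. □

Theorem 4 applies, for instance, to BDF runs of any bounded order, with no condition on the position of the spectrum of $A$ relative to the stability region of the formula.

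## 4 Applications

We return to problem (1) under the assumptions of Theorem 2.

### 4.1 Optimal values

The function $J_\tau$ is in general discontinuous, so we speak of its infimum.

**Corollary 1** *For $\tau\le\tau_0$ and every partition,*

$$\sup_{u\in U^p}|J_\tau(u)-J(u)|\le C\beta. \tag{28}$$

*Hence the computed and exact optimal values on $U^p$ differ by at most $C\beta$. If $J_\tau(\hat u)\le\inf J_\tau+\delta$, then $J(\hat u)\le\min_{U^p}J+\delta+2C\beta$. With the test per step, $\beta$ can be replaced by $p\,\tau\log(1/\tau)$.*

**Proof** The final values lie in $B$, where $\varphi$ is Lipschitz. So (28) follows from (19), and the other assertions follow from (28). □

Even a global search cannot obtain a false optimal value in the limit by locating zeros of the error estimate. The same proof applies to every method covered by Theorem 1, with a uniform bound for $\sigma$ in place of $\beta$.

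### 4.2 Multidirectional descent

Fix a partition, and let $\Pi$ be the Euclidean projection onto $U^p$. A control $u$ is *stationary* if $\nabla J(u)(w-u)\ge0$ for all $w\in U^p$.

Choose tolerances $\tau_l\le\tau_0$, $l\ge1$, whose corresponding numbers $\beta_l$ satisfy $\sum\beta_l<\infty$. We consider the following process $(OC\tau)$:

1. Choose any $u_1\in U^p$ and set $l=1$.

2. Choose a finite set $\mathcal S_l$ of directions $d$ with $u_l+d\in U^p$, which includes
$$d_l=\Pi\big(u_l-g_{\tau_l}(u_l)\big)-u_l.$$

3. Find $u_{l+1}\in U^p$ such that
$$J_{\tau_l}(u_{l+1})\le J_{\tau_l}(u_l+sd)\quad\text{for all }d\in\mathcal S_l,\ \ s\in\{0,1,\tfrac12,\dots,2^{-l}\}.$$

4. Increase $l$ by one and return to step 2.

Step 3 needs only finitely many evaluations, and any better point found in the variety spanned by the directions is acceptable. Each evaluation uses its own mesh and orders.

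**Theorem 5** *Under the assumptions of Theorem 2, the sequence $J(u_l)$ generated by $(OC\tau)$ converges, and:*

*i) every accumulation point $\bar u$ with $\eta_*(\bar u)>0$ is stationary;*

*ii) if each $\mathcal S_l$ also includes the $2pr$ directions which move one coefficient of $u_l$ to $M$ or to $-M$, then every accumulation point is stationary.*

**Proof** By (28), for every pair $s,d$ in step 3,

$$J(u_{l+1})\le J(u_l+sd)+2C\beta_l. \tag{29}$$

Take $s=0$. Since $J$ is bounded and $\sum\beta_l<\infty$, the sequence $J(u_l)$ converges.

Suppose that along a subsequence $u_l\to\bar u$, and that some directions in $\mathcal S_l$ converge to $\bar d$. Taking limits in (29) gives $J(\bar u)\le J(\bar u+2^{-i}\bar d)$ for all $i$. Therefore

$$\nabla J(\bar u)\bar d\ge0. \tag{30}$$

If $\eta_*(\bar u)>0$, the continuity of $\eta_*$ and Theorem 3 give $g_{\tau_l}(u_l)\to\nabla J(\bar u)$ along the subsequence. Thus $d_l\to\bar d=\Pi(\bar u-\nabla J(\bar u))-\bar u$. The projection inequality $\nabla J(\bar u)\bar d\le-|\bar d|^2$ and (30) imply $\bar d=0$. This is stationarity, and i) is proved.

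In case ii), each coordinate direction depends continuously on $u_l$. So (30) holds for all the coordinate directions at $\bar u$, and these inequalities are the stationarity conditions on a box. □

This answers the convergence question of [6] for the process $(I\tau)$. If the system has no polynomial arc of degree at most $K$, the frozen gradient alone gives global convergence. Otherwise, by Example 3, a search in that direction alone can remain forever at a nonstationary point, and the additional directions remove the exception.

Some limitations should be noted. The integer $m$ and the constant of Theorem 1 come from a compactness argument and are not explicit, so (13) is not a numerical certificate. We have not treated integration across jumps of the control without a restart. Bounds independent of the stiffness have been proved only for the class (23), and the convergence of frozen gradients only for the Adams formulas.
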